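# Stranded agents in Sinkhorn MPC: Sharp steady-state error bounds for planar single integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn MPC steers $N$ agents to $N$ targets by model predictive control with horizon $T_h$, using $S$ Sinkhorn iterations per step with regularization parameter $\varepsilon$. We ask how inaccurate a stable equilibrium can be. We treat identical single integrators with barycentric targets and an energy cost normalized to the squared distance. Over planar formations of at most $N$ points, and for $S\le T_h$, the largest possible distance from an agent to the formation has exact order $\sqrt\varepsilon\,\min\{N^{1/2},(ST_h)^{1/4}\}$. The lower bound comes from explicit formations in $\mathbb Z^2$, which exist for every small $\varepsilon$ and have size of order $\varepsilon^{-10}$ or larger. Each has an equilibrium, locally exponentially stable when $ST_h\ge N^2$, with an agent at distance of order $\varepsilon\sqrt N$ from the nearest target and a target at distance of order $\sqrt{\varepsilon N}$ from the nearest agent. Both orders are optimal for unit-separated planar formations.

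## I. Introduction

To bring a large population of agents into formation, one must decide which agent goes where and how it gets there. Ito and Kashima [1] proposed to make both decisions online. Their method, Sinkhorn MPC, interleaves model predictive control (MPC) with the Sinkhorn algorithm for entropic optimal transport [4]. The regularization causes a steady-state error. For a fixed formation, they show that every assignment is approximated by an equilibrium whose error is exponentially small in $1/\varepsilon$. Such an equilibrium, if isolated, is locally asymptotically stable for small $\varepsilon$ [1, Lemma 1 and Theorem 1].

In [2], global convergence to the set of equilibria is obtained for continuous-time dynamics with exact couplings, and [3] treats underactuated systems. These results leave open whether inaccurate equilibria can also be stable, and how the answer depends on the population and the horizon. The closest work on bad steady states that we know concerns static objectives. Deterministic annealing decides the stability of a cluster by comparing its covariance with the temperature [5]. Gaussian mixture likelihoods have bad local optima [6], some of which an entropic transport loss avoids [7], [8]. These works do not give error bounds for a loop in which the Sinkhorn variables have their own dynamics.

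In this paper, we determine how far the accuracy in [1] extends to arbitrary stable equilibria. We work with identical single integrators, barycentric targets, and an energy cost normalized to the squared distance. For every small $\varepsilon$, we construct formations in $\mathbb Z^2$, of size of order $\varepsilon^{-10}$ or larger, that strand an agent and leave a target vacant. The equilibrium is stable when $ST_h\ge N^2$, so an open set of initial states converges to it (Theorem 1). We then prove upper bounds in every dimension (Theorems 2 and 3). In the plane, for $S\le T_h$, they show that the worst-case error has exact order
$$\sqrt\varepsilon\,\min\{N^{1/2},(ST_h)^{1/4}\}$$
(Theorem 4). For the one-iteration scheme of [1], the worst error over all populations thus grows like the fourth root of the horizon. With exact couplings it is unbounded for every horizon.

*Organization:* Section II recalls the closed loop, and Section III states the problem. Section IV derives stability criteria. Section V constructs the example, and Section VI proves the matching bounds. Section VII concludes.

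*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the induced norm, $\oslash$ for entrywise division, and $[x_1;\cdots;x_N]$ for a stacked vector. The all-ones vector is $1_N$, and $\beta\sim\beta'$ means that $\beta$ is a positive multiple of $\beta'$. A matrix $Z$ is *balanced* if all its row and column sums vanish. For targets $y_j$, the vector $Zy$ has blocks $(Zy)_i:=\sum_jZ_{ij}y_j$. The symbols $c_1,c_2,C_0,C_1,\dots$ denote positive absolute constants, and $\tau:=\varepsilon/2$.

## II. Background on Sinkhorn MPC

Let $y_1,\dots,y_N\in\mathbb R^n$ be distinct targets, $N\ge2$. The agents obey $x_i(k+1)=x_i(k)+T_h^{-1/2}u_i(k)$, with running cost $\|u_i\|^2$. The least energy needed to reach $y_j$ in $T_h$ steps is $\|x_i-y_j\|^2$, so the Gibbs kernel is
$$K_{ij}(x):=\exp(-\|x_i-y_j\|^2/\varepsilon).$$
The input gain is only a normalization. A scalar gain $B$ gives the same closed loop with $\varepsilon$ replaced by $B^2T_h\varepsilon$.

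At time $k$, the controller takes the vector $\alpha$ left by the previous step and performs $S$ times the updates
$$\beta\leftarrow 1_N\oslash[K(x(k))^\top\alpha],\qquad \alpha\leftarrow 1_N\oslash[K(x(k))\beta].\tag{1}$$
With the final values, it forms $Q_{ij}(k):=\alpha_iK_{ij}(x(k))\beta_j$, which is $N$ times the coupling of [1]. MPC with the barycentric target then gives
$$x_i(k+1)=x_i(k)+\frac1{T_h}\Big(\sum_jQ_{ij}(k)y_j-x_i(k)\Big).\tag{2}$$
The state is $(x,\beta)\in\mathbb R^{nN}\times(\mathbb R^N_{>0}/{\sim})$, with $\beta$ the final value in (1). The scheme of [1] has $S=1$, and general $S$ is used in [2]. We write $S=\infty$ when (1) is run to convergence.

For fixed $x$, the iteration (1) is a contraction in Hilbert's projective metric [9]. Hence $(x,\beta)$ is an equilibrium if and only if, for some positive $\alpha$,
$$Q:=(\alpha_iK_{ij}(x)\beta_j)_{i,j}\ \text{ is doubly stochastic and }\ x=Qy.\tag{3}$$
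This condition does not involve $S$ or $T_h$.

We also use Birkhoff's theorem: for every doubly stochastic $Q$, there is a random permutation $\pi$ *with marginals $Q$*, meaning that $\Pr(\pi(i)=j)=Q_{ij}$.

## III. Problem formulation

We measure the error of a configuration by $e(x):=\max_i\min_j\|x_i-y_j\|$. Placing every agent at the centroid of the targets always satisfies (3). Thus no bound independent of the formation can hold for all equilibria, and we restrict attention to stable ones.

**Problem 1.** Determine the order of $e^*(N,S,T_h,\varepsilon):=\sup e(x)$. The supremum is over all planar formations of at most $N$ targets, with as many agents as targets, and all locally asymptotically stable equilibria $(x,\beta)$ of (1), (2). △

## IV. Stability criteria for the equilibria

Fix an equilibrium as in (3). For $v=[v_1;\cdots;v_N]\in\mathbb R^{nN}$ and $a,b\in\mathbb R^N$, define
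$$(Uv)_{ij}:=\tau^{-1/2}v_i^\top(y_j-x_i),\qquad \mathcal E(v,a,b):=\sum_{i,j}Q_{ij}\big((Uv)_{ij}+a_i+b_j\big)^2,$$
$$\operatorname{Var}_i(b):=\sum_jQ_{ij}\big(b_j-(Qb)_i\big)^2=\sum_{j<l}Q_{ij}Q_{il}(b_j-b_l)^2 .$$
Let $\mathcal C$ be block diagonal with blocks $\tau^{-1}\sum_jQ_{ij}(y_j-x_i)(y_j-x_i)^\top$, and define $W$ by
$$(Wb)_i:=\tau^{-1/2}\sum_jQ_{ij}(y_j-x_i)b_j.$$
By (3), $\sum_jQ_{ij}(Uv)_{ij}=0$ and $W1_N=0$. Let $R$ be the restriction of $Q^\top Q$ to $1_N^\perp$. Its eigenvalues lie in $[0,1)$ because $Q$ is positive.

Write $(Uv)_i$ for the $i$th row of $Uv$. For $b\in1_N^\perp$,
$$\min_a\mathcal E(v,a,b)=\sum_i\operatorname{Var}_i\big((Uv)_i+b\big)=v^\top\mathcal Cv+2v^\top Wb+b^\top(I-R)b.\tag{4}$$
This is minimized at $b=-(I-R)^{-1}W^\top v$, with value $v^\top\Gamma v$, where
$$\Gamma:=\mathcal C-W(I-R)^{-1}W^\top,\qquad 0\preceq\Gamma\preceq\mathcal C .$$

**Lemma 1.** The norm $\|\Gamma\|_2$ is the least $\chi$ such that
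$$\|Zy\|^2\le\chi\,\tau\sum_{i,j}Z_{ij}^2/Q_{ij}\qquad\text{for all balanced }Z.$$

*Proof.* Use the inner product $\sum Q_{ij}F_{ij}G_{ij}$ on matrices. Then $v^\top\Gamma v$ is the squared norm of the projection of $Uv$ onto the orthogonal complement of the matrices $(a_i+b_j)$. This complement consists of the matrices $(Z_{ij}/Q_{ij})$ with $Z$ balanced. The inner product of such a matrix with $Uv$ is $\tau^{-1/2}v^\top Zy$. Maximizing over unit vectors $v$ gives the claim. ∎

To account for the lag of the Sinkhorn iterations, set $\Lambda:=\|(I-R)^{-1}W^\top\|_2^2$. For complex $\lambda$ with $|\lambda|\ge1$, let
$$\phi_\lambda(r):=\frac{\lambda(1-r^S)}{(\lambda-r^S)(1-r)},\qquad \Gamma(\lambda):=\mathcal C-W\phi_\lambda(R)W^\top,$$
with $r^\infty:=0$. Note that $\Gamma(1)=\Gamma$.

**Lemma 2.**

(i) If the equilibrium is Lyapunov stable, then $\Gamma(\lambda)\preceq(1+T_h(\lambda-1))I$ for all real $\lambda\ge1$. In particular, $\|\Gamma\|_2\le1$.

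(ii) If $\|\Gamma\|_2<1$ and $ST_h>2\Lambda$, then it is locally exponentially stable.

*Proof.* Perturb $x$ by $\sqrt\tau\,v$ and $\log\beta$ by $b\in1_N^\perp$. To first order, $\log K_{ij}$ changes by $(Uv)_{ij}$. Since $\sum_jQ_{ij}(Uv)_{ij}=0$, the second update in (1) perturbs $\log\alpha$ by $-Qb$, whatever the perturbation of $x$. Thus $\log Q_{ij}$ changes by $(Uv)_{ij}+b_j-(Qb)_i$. Each iteration at the next time maps $b$ to $Rb-W^\top v^+$. The linearization is therefore
$$v^+=v+T_h^{-1}(\mathcal Cv+Wb-v),\qquad b^+=R^Sb-(I-R^S)(I-R)^{-1}W^\top v^+.\tag{5}$$
For $S=\infty$, this follows from the implicit function theorem.

If $|\lambda|\ge1$, then $\lambda I-R^S$ is invertible, and the second eigenvector equation reads $b=-\phi_\lambda(R)W^\top v$. Hence $\lambda$ is an eigenvalue of (5) exactly when
$$H(\lambda):=(1+T_h(\lambda-1))I-\Gamma(\lambda)$$
is singular.

(i) For real $\lambda\ge1$, the matrix $H(\lambda)$ is symmetric and continuous in $\lambda$. It is positive definite for large $\lambda$ because $\Gamma(\lambda)\preceq\mathcal C$. If it has a negative eigenvalue somewhere, it is singular at some $\lambda>1$, and the equilibrium is unstable.

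(ii) For $|\lambda|\ge1$ and $r\in[0,1)$,
$$\phi_1(r)-\phi_\lambda(r)=(\lambda-1)\frac{r^S}{(\lambda-r^S)(1-r)}.$$
The last fraction has modulus at most $1/(S(1-r)^2)$, because $1-r^S\ge Sr^S(1-r)$ for finite $S$. Suppose that $H(\lambda)v=0$ for a complex unit vector $v$. Then $v^*H(\lambda)v=0$ takes the form $(\lambda-1)w=-h$, where
$$h=v^*(I-\Gamma)v\in(0,1],\qquad |w-T_h|\le\Lambda/S<T_h/2.$$
Thus $\operatorname{Re}w>1/2\ge h/2$, and $|\lambda|=|w-h|/|w|<1$, a contradiction. ∎

## V. An example with a stranded agent

The formation consists of many long chains of targets that run from an empty region toward one isolated target. Every chain target has its own agent, and one more agent sits in the empty region. Its unit of mass is shared among the chains and relayed along them to the isolated target. Each share is small enough that the chain agents barely move. The coupling then has the correct marginals although the isolated target is vacant.

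### A. The formation

Let $m_0:=\lceil3/\tau\rceil$ and $M:=2(2m_0+1)$, and let $L\ge M^9$ be an even integer. Put
$$\rho_0:=\sqrt{L/M},\qquad\rho_1:=\sqrt L,\qquad D:=2\lfloor\rho_0/(16m_0)\rfloor,\qquad\eta:=M^{-4}.$$
In this section, $\varepsilon$ is below a sufficiently small absolute constant. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\varepsilon\to0$, uniformly in $L$ and all other variables. We have $\tau M=12+o(1)$ and $D=(\frac12+o(1))\sqrt{L/M^3}$. Consequently,
$$\rho_1=o(L\eta),\qquad L\eta=o(D^2),\qquad D\ge L^{1/3}/3.\tag{6}$$

For integers $|m|\le m_0$ and $l\in\{0,1\}$, let $w_m^l$ be the largest even integer with $(mD)^2+(w_m^l)^2\le\rho_l^2$. Since $|m|D\le\rho_0/8$,
$$w_m^l\ge0.99\rho_l,\qquad (mD)^2+(w_m^l)^2\ge\rho_l^2-4\rho_l.\tag{7}$$

There are $M$ chains, indexed by $c=(m,s)$ with $s=\pm1$. Chain $c$ runs from
$$p_c:=(mD,\,sw_m^0)\qquad\text{to}\qquad q_c:=(2L-mD,\,sw_m^1)$$
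in $L_c:=L-mD$ steps. Its first $(L_c+w_m^1-w_m^0)/2$ steps equal $(2,s)$, and the others equal $(2,-s)$. Its sites are indexed by $(c,k)$, $0\le k\le L_c$. Let $J$ be the set of all sites.

The targets are the positions $y_j$, $j\in J$, together with $y_z:=(2L,0)$. They lie in $\mathbb Z^2$ and number $N=M(L+1)+1$. The agents are indexed by $J\cup\{\star\}$. Note that $\sum_cp_c=0$.

**Lemma 3.** Every site is at distance at least $0.99\rho_0$ from the horizontal axis. Sites on different chains are at least $D/4$ apart. If $y$ is $r$ steps after $p_c$ and $y'$ is $r$ steps before $q_c$, then
$$\|y\|^2\ge\|p_c\|^2+\rho_0r,\qquad\|y'-y_z\|^2\ge\|q_c-y_z\|^2+\rho_1r.\tag{8}$$

*Proof.* Chain $(m,s)$ lies on the graph of $sh_m$, where
$$h_m(t):=\min\{w_m^0-mD/2+t/2,\ \ w_m^1-mD/2+(2L-t)/2\}.$$
Concavity and (7) give the first claim, which also separates chains with opposite signs. We have $|w_{m+1}^l-w_m^l|\le D/7+2$, so $h_m-h_{m+1}\ge D/3$ everywhere. These functions are $\frac12$-Lipschitz, so their graphs are at least $D/4$ apart.

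If $r\le L/3$, the $r$ steps are all equal, and the squared distance in (8) increases by $5r^2+2r(2mD+w_m^l)\ge\rho_lr$. If $r>L/3$, the horizontal coordinate alone contributes at least $r^2\ge\rho_1^2+\rho_1r$. ∎

### B. Existence of the equilibrium

For $i\in J$, let $i^+$ be the next site on its chain, or $z$ if $i$ is last. We divide the agent–target pairs into three types.

- The *main* pairs are $(i,i)$ and $(i,i^+)$ for $i\in J$, and $(\star,(c,0))$ for every $c$.
- A *near* pair with offset $r\notin\{0,1\}$ has the form $((c,k),(c,k+r))$. For it, set $\bar E_{ij}:=e^{-r^2/\varepsilon}$.
- All other pairs are *far*. For them, set $\bar E_{ij}:=N^{-10}$.

**Proposition 1.** There is an equilibrium such that $Q_{ij}\le\bar E_{ij}$ on near and far pairs, and $Q_{ii^+}=(1+o(1))/M$ and $Q_{ii}=1-o(1)$ for $i\in J$. Moreover,
$$\min_j\|x_\star-y_j\|\ge0.9\rho_0,\qquad\min_i\|x_i-y_z\|\ge0.9\rho_1.\tag{9}$$

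*Proof.* We apply Brouwer's theorem on the compact convex set of pairs $(\xi,E)$ with the following properties. The vector $\xi\in\mathbb R^M$ satisfies $\sum_c\xi_c=0$ and $|\xi_c|\le\eta$. The matrix $E$ vanishes on main pairs and satisfies $0\le E_{ij}\le\bar E_{ij}$ elsewhere.

*Step 1: the coupling.* Let $Q$ equal $E$ off the main pairs. For a site $i$ on chain $c$, let $[i]$ be the set of sites of that chain up to and including $i$. Define
$$Q_{\star,(c,0)}:=f_c:=\frac{1-\sum_jE_{\star j}}M+\xi_c,$$
$$Q_{ii^+}:=t_i:=f_c+\sum_{j\in[i]}\Big(\sum_kE_{kj}-\sum_kE_{jk}\Big),\qquad Q_{ii}:=1-t_i-\sum_jE_{ij}.\tag{10}$$
All rows, and all columns indexed by $J$, sum to one. Hence column $z$ does too.

Only pairs with exactly one index in $[i]$ survive in the sum defining $t_i$. We say that these pairs *cross* $i$. At most $|r|$ near pairs with offset $r$ cross $i$. Set $x:=Qy$. The formation has diameter less than $N$, so the bounds on $E$ give
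$$t_i=\frac1M+\xi_c+o(\eta),\qquad Q_{ii}=1-t_i+o(\eta),$$
$$x_i=y_i+t_i(y_{i^+}-y_i)+o(\eta),\qquad \|x_\star\|\le(1+o(1))M\rho_0\eta=o(\rho_0).\tag{11}$$
The last estimate uses $\sum_cp_c=0$. Thus $Q$ is doubly stochastic with positive main entries. Lemma 3, (7) and (11) imply (9).

*Step 2: the potentials.* Put
$$g_{(c,0)}:=\tau\log f_c+\tfrac12\|p_c-x_\star\|^2,\qquad
\varphi_i:=\tau\log\frac{t_i}{Q_{ii}}+\tfrac12\|y_{i^+}-x_i\|^2-\tfrac12\|y_i-x_i\|^2 .$$
If $i$ is not last, set $g_{i^+}:=g_i+\varphi_i$. If $i$ is last on chain $c$, set $\Psi_c:=g_i+\varphi_i$. Finally, let $g_z:=\min_c\Psi_c$.

Let $\varphi(t):=\tau\log\frac t{1-t}+5(\frac12-t)$. Then $\bar\varphi:=\varphi(1/M)=\frac52+o(1)$, and $\varphi'(t)=7+o(1)$ for $|t-1/M|\le2\eta$. By (11), a site that is not last satisfies
$$\varphi_i=\varphi(t_i)+o(\eta)=\bar\varphi+7\xi_c+o(\eta).\tag{12}$$
By (6), (7) and (11), a last site satisfies
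$$\varphi_i=\tau\log\frac{t_i}{Q_{ii}}+\|y_z-q_c\|^2(\tfrac12-t_i)+o(\eta\rho_1)=L\big(\tfrac12-\tfrac1M\big)-L\xi_c+o(L\eta).\tag{13}$$
Similarly,
$$g_{(c,0)}=\tfrac12(\rho_0^2+\|x_\star\|^2)-p_c^\top x_\star+o(L\eta),\qquad|p_c^\top x_\star|\le(1+o(1))L\eta.\tag{14}$$
Summing along the chain gives
$$|\Psi_c-\Psi^0-6L\xi_c|\le(1+o(1))L\eta$$
for a number $\Psi^0$ independent of $c$. Let $\bar\Psi$ be the mean of the $\Psi_c$, and define
$$\xi_c':=\xi_c-\frac{\Psi_c-\bar\Psi}{6L}.$$
Then $\sum_c\xi_c'=0$ and $|\xi'_c|\le(\frac13+o(1))\eta\le\eta$.

*Step 3: the remaining entries.* For near and far pairs, with $i\in J$, define
$$E'_{ij}:=Q_{ii}e^{X_{ij}/\tau},\qquad X_{ij}:=g_j-g_i-\tfrac12\|y_j-y_i\|^2+(x_i-y_i)^\top(y_j-y_i),$$
$$E'_{\star j}:=e^{X_{\star j}/\tau},\qquad X_{\star j}:=g_j-\tfrac12\|y_j-x_\star\|^2 .$$
Set $E':=0$ on main pairs. We show that $E'\le\bar E$ on the other pairs.

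First let $i,j\in J$ and $d:=\|y_j-y_i\|\ge1$. We claim that
$$X_{ij}\le g_j-g_i-(\tfrac12-o(1))d^2.\tag{15}$$
If $i$ is not last, this holds because $\|x_i-y_i\|=o(1)$. If $i$ is last, the inner product in $X_{ij}$ equals
$$\tfrac12t_i\big(d^2+\|y_z-y_i\|^2-\|y_z-y_j\|^2\big)+o(d).$$
By (7) and (8), the difference $\|y_z-y_i\|^2-\|y_z-y_j\|^2$ is nonpositive when the chains coincide. Otherwise it is at most $4\rho_1=o(d^2)$. This proves (15). There are now five cases.

1. For a near pair with offset $r$, we have $g_j-g_i=(\frac52+o(1))r$ and $d^2\ge4r^2$. Since $r\notin\{0,1\}$, (15) gives $X_{ij}\le-r^2/2$, as required.
2. Let $i,j$ lie on different chains. By (12) and (14), the potential of any site is a common constant, plus $\bar\varphi/2$ times its horizontal coordinate, plus $O(L\eta)$. So $g_j-g_i\le2d+O(L\eta)=o(d^2)$, and $X_{ij}\le-d^2/4\le-D^2/64$.
3. Let $j=z$, and let $i$ be $r\ge1$ steps before $q_c$. By (12) and the first equality in (13), $g_z-g_i\le3r+\frac12\|y_z-q_c\|^2$. Then (8) gives $X_{iz}\le3r-\rho_1r/2+o(\rho_1r)\le-\rho_1/4$.
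4. For $j=(c,r)$ with $r\ge1$, the definition of $g_{(c,0)}$ and (8) give $X_{\star j}\le3r-\rho_0r/2+x_\star^\top(y_j-p_c)\le-\rho_0/4$.
5. Since $g_z=O(L)$, we have $X_{\star z}\le O(L)-L^2$.

In cases 2–5, the quantity $X$ is at most $-D$. By (6) and $N\le L^2$, we have $e^{-D/\tau}\le N^{-10}$, as required.

*Step 4: the fixed point.* The continuous map $(\xi,E)\mapsto(\xi',E')$ sends the set into itself, so it has a fixed point. There, $\Psi_c=g_z$ for every $c$. Set
$$\beta_j:=e^{g_j/\tau},\qquad\alpha_\star:=1,\qquad\alpha_i:=Q_{ii}/(K_{ii}(x)\beta_i)\quad(i\in J).$$
The identity $Q_{ij}=\alpha_iK_{ij}(x)\beta_j$ holds on main pairs by the definitions in Step 2. It holds on the others because $E=E'$. Thus (3) is satisfied. ∎

### C. Asymptotic stability of the equilibrium

**Theorem 1.** There are absolute constants $\varepsilon_0,C_1>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every real $\bar N\ge C_1\varepsilon^{-10}$, there are $N\in[\bar N/2,\bar N]$ distinct targets in $\mathbb Z^2$ and an equilibrium of (1), (2) such that:

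(i) some agent is at distance at least $\varepsilon\sqrt N/30$ from every target;

(ii) some target is at distance at least $\sqrt{\varepsilon N}/6$ from every agent;

(iii) the equilibrium is locally exponentially stable whenever $ST_h\ge N^2$, including $S=\infty$.

*Proof.* We have $M=(24+o(1))/\varepsilon$. The admissible values of $N$ start below $2M^{10}$ and are spaced by $2M$, so one lies in $[\bar N/2,\bar N]$. Take the equilibrium of Proposition 1. Since $L=(1+o(1))N/M$, (9) gives (i) and (ii). For (iii), we check the hypotheses of Lemma 2(ii).

*Bound on $\Gamma$.* Let $Z$ be balanced, and let $F$ be its restriction to near and far pairs. Put
$$\zeta_i:=Z_{ii^+},\qquad\zeta_c:=Z_{\star,(c,0)},\qquad A^2:=L\sum_c\zeta_c^2,\qquad\Theta^2:=\sum_{i,j} F_{ij}^2/Q_{ij}.$$
Below, $c$ denotes the chain containing $i$. As in (10), $\zeta_i-\zeta_c$ is a signed sum of the entries $F_e$ over the pairs $e$ that cross $i$. By the Cauchy–Schwarz inequality, far pairs contribute at most $N^{-4}\Theta$. The squared contribution of the crossing near pairs, with offsets $r_e$, is at most
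$$\Big(\sum_{e}|r_e|Q_e\Big)\Big(\sum_{e}\frac{F_e^2}{|r_e|Q_e}\Big).$$
The first factor is at most $\sum_{r\ne0}r^2e^{-r^2/\varepsilon}=o(\tau)$. A near pair crosses exactly $|r_e|$ sites, none of which is last. Therefore
$$\sum_{i\in J}(\zeta_i-\zeta_c)^2=o(\tau)\Theta^2,\qquad|\zeta_i-\zeta_c|\le N^{-4}\Theta\ \text{ for last }i.\tag{16}$$

Next,
$$(Zy)_i=\zeta_i(y_{i^+}-y_i)+\sum_jF_{ij}(y_j-y_i),\qquad(Zy)_\star=\sum_c\zeta_cp_c+\sum_jF_{\star j}y_j .$$
By Cauchy–Schwarz in each row, the terms containing $F$ form a vector of norm $o(\sqrt\tau)\Theta$. By (16), replacing each $\zeta_i$ by $\zeta_c$ causes an error of the same order. The remaining vector has squared norm at most
$$\sum_c(5L_c+\rho_1^2+M\rho_0^2)\zeta_c^2=(7+o(1))A^2 .$$
Hence $\|Zy\|^2\le8A^2+o(\tau)\Theta^2$. On the other hand, $\tau/t_i=12+o(1)$ and (16) give
$$\tau\sum_{i,j}\frac{Z_{ij}^2}{Q_{ij}}\ge\tau\sum_{i\in J}\frac{\zeta_i^2}{t_i}+\tau\Theta^2\ge11A^2+(1-o(1))\tau\Theta^2 .$$
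Lemma 1 yields $\|\Gamma\|_2\le8/11$.

*Bound on $\Lambda$.* Let $b=-(I-R)^{-1}W^\top v$, and for $i\in J$ put
$$\omega_i:=b_{i^+}-b_i+\tau^{-1/2}v_i^\top(y_{i^+}-y_i).$$
Keeping one term of each variance in (4) gives $\sum_{i\in J}Q_{ii}t_i\omega_i^2\le v^\top\Gamma v\le\|v\|^2$. So $\sum_{i\in J}\omega_i^2\le2M\|v\|^2$. For $j$ on chain $c$, telescoping from $j$ to $z$ gives
$$(b_j-b_z)^2\le2(L_c+1)\sum_{i\in c}\omega_i^2+\frac{2(5L_c+L)}\tau\sum_{i\in c}\|v_i\|^2 .$$
Since $b\perp1_N$, we obtain $\|b\|^2\le\sum_j(b_j-b_z)^2=O(ML^2)\|v\|^2$. Thus $\Lambda=O(N^2/M)$, which is less than $N^2/2$. ∎

**Remark 1.** For large $S$, the example extends to identical planar agents with any invertible system and input matrices. Choose coordinates in which the finite-horizon cost is the squared distance, and place the formation in these coordinates. Condition (3) is unchanged. The Lyapunov inequality in [1, Section VI-C] shows that the block diagonal closed-loop MPC matrix $\bar A$ satisfies $\|\bar A\|_2<1$. For $S=\infty$, the linearization is $v^+=v-(I-\bar A)w$, where $w:=(I-\Gamma)v$. Since $0\prec I-\Gamma\preceq I$, one step changes $v^\top(I-\Gamma)v$ by at most $\|\bar Aw\|^2-\|w\|^2$, which is negative for $v\neq0$. Stability persists for all sufficiently large finite $S$ because $R^S\to0$. △

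## VI. Fundamental limits on the steady-state error

In this section, $n$ and $\varepsilon>0$ are arbitrary, and *stable* means Lyapunov stable for (1), (2). For an equilibrium, define
$$d_i:=\sum_jQ_{ij}\|y_j-x_i\|,\qquad V_i:=\sum_jQ_{ij}\|y_j-x_i\|^2,\qquad V:=\sum_iV_i .$$
Then $\min_j\|x_i-y_j\|\le d_i\le\sqrt{V_i}$.

### A. Bounds in terms of the number of agents

We use spectral sparsification with linear constraints, in the form given by Lau, Wang and Zhou [10, Theorem 1.2], which builds on [11], [12]. The statement below follows by applying their theorem to the matrices $G^{\dagger/2}w_ew_e^\top G^{\dagger/2}$, where $G=\sum_ew_ew_e^\top$.

**Lemma 4** ([10]). Let $w_1,\dots,w_p\in\mathbb R^d$, and let $\mathcal H\subset\mathbb R^p$ be a subspace of codimension at most $d$. There is $s\in\mathbb R^p_{\ge0}$ with at most $C_0d$ nonzero entries such that $s-1_p\in\mathcal H$ and $\sum_es_ew_ew_e^\top\preceq2\sum_ew_ew_e^\top$. △

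**Theorem 2.** Every stable equilibrium, for any $S\le\infty$ and any $T_h$, satisfies the following.

(i) There is a permutation $\sigma$ with $\sum_i\|x_i-y_{\sigma(i)}\|^2\le V\le C_2n\varepsilon N$.

(ii) If the targets are at mutual distance at least $\delta$, then $d_i\le C_3n\varepsilon\sqrt N/\delta$ for all $i$.

*Proof.* (i) The first inequality follows by averaging over a random permutation with marginals $Q$.

The form $\mathcal E$ is a sum of $N^2$ squares in $d:=(n+2)N$ variables. Apply Lemma 4 and put $Q'_{ij}:=s_{ij}Q_{ij}$. Choose $\mathcal H$ to enforce that $Q'$ is doubly stochastic, that $Q'y=x$, and that $\sum Q'_{ij}\|y_j-x_i\|^2=V$. These amount to at most $(2N-1)+nN+1=d$ linear constraints.

Let $Z$ be balanced and supported on the support of $Q'$. For all $v,a,b$,
$$\tau^{-1/2}v^\top Zy=\sum_{i,j}Z_{ij}\big((Uv)_{ij}+a_i+b_j\big)\le\Big(\sum_{Q'_{ij}>0}\frac{Z_{ij}^2}{Q'_{ij}}\Big)^{1/2}\big(2\mathcal E(v,a,b)\big)^{1/2}.$$
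Minimize over $a,b$ and use $\|\Gamma\|_2\le1$. This gives $\|Zy\|^2\le2\tau\sum Z_{ij}^2/Q'_{ij}$.

Now take $Z=\Pi-Q'$, where $\Pi$ is the matrix of a random permutation with marginals $Q'$. Taking expectations,
$$V\le2\tau\sum_{Q'_{ij}>0}(1-Q'_{ij})\le C_0(n+2)\varepsilon N .$$

(ii) Fix $i$. The mean of $|w^\top u|$ over unit vectors $w$ is at least $\|u\|/\sqrt{2n}$. Hence some unit vector $w$ satisfies $\sum_jQ_{ij}|w^\top(y_j-x_i)|\ge d_i/\sqrt{2n}$. Put
$$h_j:=\operatorname{sgn}\big(w^\top(y_j-x_i)\big),\qquad s_j:=\tfrac12\big(h_j-(Qh)_i\big).$$
For $\pi$ with marginals $Q$, define $Z_{kj}:=\mathbb E[s_{\pi(i)}\mathbf 1\{\pi(k)=j\}]$. Then $Z$ is balanced, $|Z_{kj}|\le Q_{kj}$, and
$$w^\top(Zy)_i=\tfrac12\sum_jQ_{ij}|w^\top(y_j-x_i)|\ge d_i/\sqrt{8n}.$$
Separation gives
$$V_k=\tfrac12\sum_{j,l}Q_{kj}Q_{kl}\|y_j-y_l\|^2\ge\tfrac12\delta^2\big(1-\max_jQ_{kj}\big).$$
Since the rows of $Z$ sum to zero,
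$$\sum_{k,j}\frac{Z_{kj}^2}{Q_{kj}}\le\sum_{k,j}|Z_{kj}|\le2\sum_k\big(1-\max_jQ_{kj}\big)\le\frac{4V}{\delta^2}.$$
Lemmas 1 and 2 yield $d_i^2\le32n\tau V/\delta^2$, and (i) completes the proof. ∎

With $n=2$ and $\delta=1$, Theorem 2 shows that both distances in Theorem 1 have the largest possible order, jointly in $\varepsilon$ and $N$.

### B. A bound in terms of the horizon

For finite $S$, there is also a bound independent of $N$. It rests on an analogue of Agmon's one-dimensional inequality that holds for every doubly stochastic matrix.

**Lemma 5.** For every $i$ and every $b\in\mathbb R^N$,
$$\operatorname{Var}_i(b)\le4\|b\|\Big(\sum_{k\ne i}\operatorname{Var}_k(b)\Big)^{1/2}.$$

*Proof.* The bijection $\psi(s):=s|s|$ of $\mathbb R$ satisfies
$$\tfrac12(s-t)^2\le|\psi(s)-\psi(t)|\le|s-t|(|s|+|t|).$$
Let $\bar b:=Qb$, and define $t$ by $\psi(t)=\sum_j\psi(b_j)-\sum_{k\ne i}\psi(\bar b_k)$. Every permutation $\pi$ satisfies
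$$\psi(b_{\pi(i)})-\psi(t)=-\sum_{k\ne i}\big(\psi(b_{\pi(k)})-\psi(\bar b_k)\big).$$
Take absolute values and average over $\pi$ with marginals $Q$. This gives
$$\tfrac12\operatorname{Var}_i(b)\le\sum_{k\ne i}\sum_jQ_{kj}|b_j-\bar b_k|(|b_j|+|\bar b_k|)\le\Big(\sum_{k\ne i}\operatorname{Var}_k(b)\Big)^{1/2}(\|b\|+\|\bar b\|).$$
Finally, $\|\bar b\|\le\|b\|$. ∎

**Theorem 3.** If $S<\infty$, every stable equilibrium satisfies
$$V_i\le19\,n\varepsilon\max\{S,\sqrt{ST_h}\}\qquad\text{for all }i.$$

*Proof.* Let $v$ be a unit vector supported on block $i$, and put $\mu:=v^\top\mathcal Cv=\operatorname{Var}_i((Uv)_i)$. For $\kappa\in(0,1]$, (4) gives
$$\mathcal J:=\mu-v^\top W(\kappa I+I-R)^{-1}W^\top v=\min_{b\perp1_N}\Big\{\operatorname{Var}_i\big((Uv)_i+b\big)+\sum_{k\ne i}\operatorname{Var}_k(b)+\kappa\|b\|^2\Big\}.$$
Write $s:=\operatorname{Var}_i(b)^{1/2}$. The first term in braces is at least $(\sqrt\mu-s)^2$. By Lemma 5 and the arithmetic–geometric mean inequality, the remaining terms total at least $\sqrt\kappa\,s^2/2$. Minimizing over $s$,
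$$\mathcal J\ge\frac{\mu\sqrt\kappa}{2+\sqrt\kappa}\ge\frac{\mu\sqrt\kappa}3 .$$

Choose $\theta:=1/(36\max\{S,T_h\})$, $\lambda:=1+\theta$ and $\kappa:=\theta/S$. Since $1-r^S\le S(1-r)$, we have $\phi_\lambda(r)\le\lambda/(\kappa+1-r)$. Lemma 2(i) now implies
$$\frac{37}{36}\ge1+T_h\theta\ge v^\top\Gamma(\lambda)v\ge\mu-\lambda(\mu-\mathcal J)\ge\mu\Big(\frac{\sqrt\kappa}3-\theta\Big).$$
With $Y:=\max\{S,\sqrt{ST_h}\}$, we have $\sqrt\kappa=1/(6Y)$ and $\theta\le1/(36Y)$. Thus $\mu\le37Y$. Summing over an orthonormal basis of block $i$ gives $V_i\le37n\tau Y$. ∎

### C. The worst-case error

We can now answer Problem 1 in a range that includes the scheme of [1].

**Theorem 4.** Let $N\ge2$ and $\varepsilon>0$. Assume that $S\le T_h$ or $ST_h\ge N^2$. Then
$$c_1\sqrt\varepsilon\,\min\{N^{1/2},(ST_h)^{1/4}\}\le e^*(N,S,T_h,\varepsilon)\le C_4\sqrt\varepsilon\,\min\{N^{1/2},(ST_h)^{1/4}\}.$$
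The lower bound holds for all $S$ and $T_h$.

*Proof.* The upper bound follows from Theorem 2(i) and Theorem 3. For the lower bound, let $\bar N:=\min\{N,\sqrt{ST_h}\}$.

If $\bar N\ge C_1\varepsilon_0^{-10}$, apply Theorem 1 with $\varepsilon_0$ and $\bar N$. Multiplying all positions by $\sqrt{\varepsilon/\varepsilon_0}$ turns the dynamics with parameter $\varepsilon_0$ into those with parameter $\varepsilon$. The resulting equilibrium is locally exponentially stable, and its error is at least $\sqrt{\varepsilon\varepsilon_0\bar N/2}/30$.

Otherwise $\bar N$ is bounded by an absolute constant. Take the two targets $(\pm\sqrt\tau/2,0)$ and place both agents at the origin. Then $R=0$ and $WW^\top\preceq\mathcal C\preceq I/4$. By Lemma 2(ii), this equilibrium is locally exponentially stable for all $S$ and $T_h$. Its error is $\sqrt\tau/2$. ∎

The upper bounds also give a range in which exponential accuracy does extend to every stable equilibrium.

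**Corollary 1.** Let the targets be at mutual distance at least $1$. Assume that
$$N\le c_2(n\varepsilon)^{-2}\qquad\text{or}\qquad\max\{S,\sqrt{ST_h}\}\le c_2(n\varepsilon)^{-1}.$$
Then, for every stable equilibrium, there is a permutation $\sigma$ such that
$$\|x_i-y_{\sigma(i)}\|\le\min\{1/4,\ N^3e^{-1/(2\varepsilon)}\}\qquad\text{for all }i.$$

*Proof.* For small $c_2$, we have $\varepsilon\le1/2$, and Theorem 2(ii) or Theorem 3 gives $d_i<1/4$. The nearest target $y_{\sigma(i)}$ is then within $1/4$ of $x_i$. All others are farther than $3/4$, so $Q_{i\sigma(i)}>2/3$. The column sums force $\sigma$ to be a permutation. Relabel so that it is the identity. Then
$$\|x_i-y_j\|^2-\|x_i-y_i\|^2\ge\tfrac12\|y_i-y_j\|^2 .$$

The off-diagonal part of $Q$ is a circulation, so it is a nonnegative combination of at most $N^2$ simple directed cycles. Consider one with $k\le N$ edges and mean squared edge length $s\ge1$. In the product of the ratios $Q_{ij}/Q_{ii}$ along it, the factors $\beta_j$ cancel. The product of its entries is therefore at most $e^{-ks/(2\varepsilon)}$, and its coefficient is at most $e^{-s/(2\varepsilon)}$. Hence
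$$\sum_i\|x_i-y_i\|\le\sum_{i\ne j}Q_{ij}\|y_i-y_j\|^2\le N^3\max_{s\ge1}se^{-s/(2\varepsilon)}=N^3e^{-1/(2\varepsilon)}.\qquad∎$$

## VII. Conclusion

We have shown that the exponential accuracy found in [1] does not extend to all stable equilibria uniformly over formations, even for single integrators with targets in $\mathbb Z^2$. For unit-separated planar targets, a stable equilibrium can strand an agent only if both $N$ and $ST_h$ exceed a power of $1/\varepsilon$, up to constants. Sufficiently high powers make this possible. For planar single integrators with $S\le T_h$, we determined the worst-case error up to absolute constants.

The construction is asymptotic, and it says nothing about the population sizes simulated in [1] or about the size of the basin of attraction. The smallest population for which a unit-separated planar formation can strand an agent lies between the orders $\varepsilon^{-2}$ and $\varepsilon^{-10}$, and its exact order remains open. It is also open whether the upper bound of Theorem 4 holds when $S>T_h$ and $ST_h<N^2$.

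## References

[1] K. Ito and K. Kashima, "Sinkhorn MPC: Model predictive optimal transport over dynamical systems," arXiv:2203.08415, 2022.

[2] K. Ito and K. Kashima, "Entropic model predictive optimal transport over dynamical systems," *Automatica*, vol. 152, 110980, 2023.

[3] K. Ito and K. Kashima, "Entropic model predictive optimal transport for underactuated linear systems," *IEEE Control Systems Letters*, 2023, arXiv:2308.07599.

[4] M. Cuturi, "Sinkhorn distances: Lightspeed computation of optimal transport," in *Advances in Neural Information Processing Systems*, 2013.

[5] K. Rose, E. Gurewitz, and G. C. Fox, "Statistical mechanics and phase transitions in clustering," *Physical Review Letters*, vol. 65, pp. 945–948, 1990.

[6] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," arXiv:1609.00978, 2016.

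[7] G. Mena, A. Nejatbakhsh, E. Varol, and J. Niles-Weed, "Sinkhorn EM: An expectation-maximization algorithm based on entropic optimal transport," arXiv:2006.16548, 2020.

[8] G. Mena, "On model-based clustering with entropic optimal transport," arXiv:2605.03240, 2026.

[9] J. Franklin and J. Lorenz, "On the scaling of multidimensional matrices," *Linear Algebra and its Applications*, vol. 114/115, pp. 717–735, 1989.

[10] L. C. Lau, R. Wang, and H. Zhou, "Spectral sparsification by deterministic discrepancy walk," in *Symposium on Simplicity in Algorithms*, 2025, arXiv:2408.06146.

[11] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, vol. 41, pp. 1704–1721, 2012.

[12] A. Jambulapati, V. Reis, and K. Tian, "Linear-sized sparsifiers via near-linear time discrepancy theory," in *ACM-SIAM Symposium on Discrete Algorithms*, 2024.
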